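\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BP}{\mathbf{P}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Bg}{\mathbf{J}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\Kh}{\mathit{Kh}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\ELKh}{\textsf{ELKh}}
\newcommand{\pspace}{\textup{PSPACE}}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\Dom}{\mathrm{dom}}
\newcommand{\Test}{\mathrm{Test}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Translation of the Logic of Strategically Knowing How\\
into Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of strategically \emph{knowing how} has, next to the usual knowledge
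operator $K_i$, an operator $\Kh_i$ saying that agent $i$ has a uniform,
terminating strategy for reaching a goal. Li used a dedicated tableau procedure
to show that, with at least two agents, its satisfiability problem is
\pspace-complete. This paper gives a short proof of that theorem. We add a new
agent $i'$ for each agent $i$ and replace $\Kh_i$ everywhere by
$K_i\neg K_{i'}\neg K_i$. The result is a formula of standard multi-agent
epistemic logic, of linear length, which is satisfiable exactly when the
original formula is.
\end{abstract}

\section{Introduction}

Since von Wright and Hintikka \cite{Wright,Hintikka}, epistemic logic has mostly
been a logic of \emph{knowing that}. Its complexity is well understood: with two
or more agents, satisfiability is \pspace-complete \cite{HM}. The same question
arises for each of the more recent logics of other kinds of knowledge (see
\cite{WangSurvey} for a survey), and in particular for logics of
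\emph{knowing how}.

Wang \cite{Wang15} introduced a \emph{knowing how} modality interpreted by linear
plans, and Naumov and Tao \cite{NT} studied one interpreted by joint actions of
coalitions. Fervari, Herzig, Li and Wang \cite{FHLW} interpreted
\emph{knowing how} by strategies, which choose actions according to what the
agent currently knows. They axiomatized the single-agent logic and proved it
decidable.

Li \cite{Li23} proved that satisfiability for the multi-agent version of this
logic is \pspace-complete. The lower bound is inherited from epistemic logic. For
the upper bound, Li extends the tableaux of \cite{HM} with rules for
\emph{knowing how} and a further blocking condition, extracts a model from an open
tableau, and bounds the height of tableaux by a polynomial of degree six. The
soundness of the rules depends on the validity of $\Kh_i\Kh_i\phi\to\Kh_i\phi$,
which is obtained in \cite{FHLW} by a long argument that merges a transfinite
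sequence of strategies.

This paper proves the same complexity theorem, for any finite or countable set of
at least two agents and with no restriction on models, by the single substitution
\[
  \Kh_i \quad\longmapsto\quad K_i\,\neg K_{i'}\neg\,K_i ,
\]
where $i'$ is a new agent. The idea is that an agent knows how to reach a goal iff
\emph{every} trap that she is in contains \emph{some} position at which she
\emph{knows} that the goal holds. The three modalities express these three
quantifiers. The proof consists of this observation and two short model
constructions. It needs no rules, blocking or termination argument for
\emph{knowing how}, and it uses no result of \cite{FHLW} or \cite{Li23}. The only
theorem quoted is the classical one on epistemic logic, and the half of it needed
for the upper bound is reproved in the appendix.

Several ingredients have precedents. Closest in method is the work of Areces et
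al.\ \cite{Areces26}, who show that the logic of \cite{Wang15} is NP-complete by a
translation into S5. Their modality is global, their language has no
\emph{knowing that} operator, and their translation is a different one. The
simulation of a non-normal modality by a string of normal ones is due to Gasquet
and Herzig \cite{GH} and to Kracht and Wolter \cite{KW}; for coalition logic, see
\cite{BHT}. The box--diamond shape of our translation is suggested by the
classical representation of closure operators by binary relations
\cite{Birkhoff}. Finally, Proposition~\ref{prop:trap} is the usual duality between
attractors and traps in games on graphs (see \cite{Zielonka}). On finite models,
the same attractor is used for model checking \emph{knowing how}, for example in
\cite{WdH}. The contribution here is the translation and the proof that it
preserves and reflects satisfiability.

Section~2 gives the definitions. Section~3 introduces the translation and shows
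that it is sound. Section~4 shows that it is complete and derives the complexity
theorem. Section~5 contains closing remarks.

\section{The logic of strategically knowing how}

The definitions in this section are those of \cite{FHLW,Li23}. Fix a countably
infinite set $\BP$ of propositional letters and a finite or countable set $\Ag$ of
at least two agents.

\begin{definition}[Language]
With $p$ ranging over $\BP$ and $i$ over $\Ag$, the \ELKh\ formulas are
\[
  \phi ::= \bot \mid p \mid \neg\phi \mid (\phi\land\phi) \mid K_i\phi
  \mid \Kh_i\phi .
\]
A formula is \emph{epistemic} if no $\Kh_i$ occurs in it. We abbreviate
$\neg K_i\neg$ by $\hK_i$.
\end{definition}

\begin{definition}[Models]
An \emph{epistemic model} consists of a non-empty set $W$ of states, an
equivalence relation $\sim_i$ on $W$ for each agent $i$, and a valuation
$V:W\to 2^{\BP}$. An \emph{\ELKh\ model} has in addition a set $\Act_i$ of actions
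for each agent $i$, and a relation $R_a\subseteq W\times W$ for each action $a$.
\end{definition}

The equivalence classes of $\sim_i$ are called \emph{$i$-classes}, and $[s]^i$ is
the $i$-class of $s$. Let $C,D$ be $i$-classes and $a\in\Act_i$. We say that $a$
is \emph{executable on $C$} if every state of $C$ has an $R_a$-successor. We write
$C\rel{a}D$, and call $D$ an \emph{$a$-successor} of $C$, if
$R_a\cap(C\times D)\neq\emptyset$.

\begin{definition}[Strategies and executions]
An \emph{$i$-strategy} is a partial function $\sigma$ from $i$-classes to $\Act_i$
such that $\sigma(C)$ is executable on $C$ whenever it is defined. An
\emph{execution} of $\sigma$ from $C_0$ is a finite or infinite sequence
$C_0C_1\cdots$ of $i$-classes in which any two consecutive terms satisfy
$C_k\in\Dom(\sigma)$ and $C_k\rel{\sigma(C_k)}C_{k+1}$. It is \emph{complete}
unless it has a last term and that term belongs to $\Dom(\sigma)$.
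\end{definition}

\begin{definition}[Semantics]
We put $M,s\vDash p$ iff $p\in V(s)$, and treat $\bot,\neg,\land$ classically.
Write $M,C\vDash\phi$ if $\phi$ holds at every state of $C$. Then
\[
\begin{array}{lcl}
 M,s\vDash K_i\phi &\iff& M,[s]^i\vDash\phi,\\[2pt]
 M,s\vDash \Kh_i\phi &\iff& \text{for some $i$-strategy $\sigma$, every complete
   execution of $\sigma$ from $[s]^i$}\\
 && \text{is finite and ends in a class $C$ with $M,C\vDash\phi$.}
\end{array}
\]
A formula is \emph{satisfiable} if it holds at some state of some model.
\end{definition}

The truth of an epistemic formula does not depend on actions. So such a formula is
satisfiable in an \ELKh\ model iff it is satisfiable in an epistemic model.

\section{Translation}

This section describes $\Kh_i$ without strategies, defines the translation, and
shows that it takes satisfiable formulas to satisfiable formulas.

\subsection{Traps and the translation}

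A trap is a set of classes from which no action is guaranteed to lead out.

\begin{definition}[Traps]
An \emph{$i$-trap} in an \ELKh\ model is a set $T$ of $i$-classes such that, for
every $C\in T$ and every $a\in\Act_i$ executable on $C$, some $a$-successor of $C$
belongs to $T$.
\end{definition}

For example, the set of all $i$-classes is an $i$-trap.

\begin{proposition}\label{prop:trap}
$M,s\vDash\Kh_i\phi$ iff every $i$-trap containing $[s]^i$ contains a class $C$
with $M,C\vDash\phi$.
\end{proposition}

\begin{proof}
Call an $i$-class $C$ a \emph{goal} if $M,C\vDash\phi$.

From left to right, let $\sigma$ witness $M,s\vDash\Kh_i\phi$, and let $T$ be an
$i$-trap containing $[s]^i$. Start at $[s]^i$ and, as long as the current class
$C$ is in $\Dom(\sigma)$, move to a $\sigma(C)$-successor of $C$ in $T$. This
yields a complete execution inside $T$. By the choice of $\sigma$, it is finite
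and ends in a goal.

From right to left, assign ordinal ranks to $i$-classes by recursion. The goals
have rank $0$. For $\alpha>0$, a class $C$ that has no smaller rank gets rank
$\alpha$ if there is an $a\in\Act_i$, executable on $C$, such that all
$a$-successors of $C$ have ranks below $\alpha$. In that case choose such an $a$
as $\sigma(C)$. This defines an $i$-strategy $\sigma$ whose domain is the set of
classes of positive rank.

The classes that never get a rank form an $i$-trap. Indeed, if $a$ is executable
on $C$ and all $a$-successors of $C$ have ranks, then $C$ has a rank by any stage
$\alpha$ exceeding those ranks. This trap contains no goal, so by assumption it
does not contain $[s]^i$. Thus $[s]^i$ has a rank, and ranks strictly decrease
along each execution of $\sigma$ from $[s]^i$. Every complete one is therefore
finite and ends in a ranked class outside $\Dom(\sigma)$, that is, in a goal.
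\end{proof}

\begin{definition}[Translation]
Let $\Bg=\Ag\cup\{i'\mid i\in\Ag\}$, where the $i'$ are distinct new agents. Each
\ELKh\ formula $\phi$ is translated into an epistemic formula $\phi^*$ over $\Bg$
as follows:
\begin{gather*}
 \bot^*=\bot,\qquad p^*=p,\qquad (\neg\phi)^*=\neg\phi^*,\qquad
 (\phi\land\psi)^*=\phi^*\land\psi^*,\\
 (K_i\phi)^*=K_i\phi^*,\qquad (\Kh_i\phi)^*=K_i\hK_{i'}K_i\phi^* .
\end{gather*}
\end{definition}

\subsection{Soundness}

To pass from an \ELKh\ model to an epistemic model, we label states with traps and
let the agent $i'$ see only the $i$-trap.

\begin{definition}[$M^{\sharp}$]
Let $M$ be an \ELKh\ model. The states of the epistemic model $M^\sharp$ over
$\Bg$ are the pairs $(s,T)$, where $s$ is a state of $M$ and $T=(T_i)_{i\in\Ag}$
is a family in which each $T_i$ is an $i$-trap containing $[s]^i$. The letters
true at $(s,T)$ are those true at $s$. The equivalence relations of $M^\sharp$ are
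\[
 (s,T)\approx_i(t,U)\iff s\sim_i t,
 \qquad\qquad
 (s,T)\approx_{i'}(t,U)\iff T_i=U_i .
\]
\end{definition}

Any coordinate $j$ can be filled with the trap of all $j$-classes. Hence every
state $t$ of $M$ is the first component of a state of $M^\sharp$, and moreover
\begin{equation}\label{eq:fill}
 \text{for every $i$-trap $X$ containing $[t]^i$, there is a state $(t,U)$ with
 $U_i=X$.}
\end{equation}

\begin{lemma}[Soundness]\label{lem:sound}
For every \ELKh\ formula $\phi$ and every state $(s,T)$ of $M^\sharp$, we have
$M^\sharp,(s,T)\vDash\phi^*$ iff $M,s\vDash\phi$. In particular, if $\phi$ is
satisfiable then so is $\phi^*$.
\end{lemma}

\begin{proof}
We use induction on $\phi$; the atomic and Boolean cases are immediate. Suppose
that the claim holds for $\psi$. The following three equivalences then hold at
every state $(s,T)$.

As $(t,U)$ ranges over the $\approx_i$-class of $(s,T)$, the state $t$ ranges over
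exactly $[s]^i$. So
\[
 M^\sharp,(s,T)\vDash K_i\psi^* \iff M,[s]^i\vDash\psi ,
\]
which is the claim for $K_i\psi$.

As $(t,U)$ ranges over the $\approx_{i'}$-class of $(s,T)$, the class $[t]^i$
ranges over exactly $T_i$, by \eqref{eq:fill}. So
\[
 M^\sharp,(s,T)\vDash \hK_{i'}K_i\psi^* \iff
 \text{$T_i$ contains a class $C$ with $M,C\vDash\psi$.}
\]

As $(t,U)$ ranges over the $\approx_i$-class of $(s,T)$, the trap $U_i$ ranges
over exactly the $i$-traps containing $[s]^i$, again by \eqref{eq:fill}. So
\[
 M^\sharp,(s,T)\vDash K_i\hK_{i'}K_i\psi^* \iff
 \text{each of these traps contains a class $C$ with $M,C\vDash\psi$.}
\]
By Proposition~\ref{prop:trap}, this is the claim for $\Kh_i\psi$.
\end{proof}

\section{Completeness and complexity}

\subsection{Completeness}

To pass from an epistemic model to an \ELKh\ model, we keep the states and let the
agent $i$ move freely within the classes of $i'$.

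\begin{definition}[$N^{\flat}$]
Let $N$ be an epistemic model over $\Bg$ with set of states $W$. The \ELKh\ model
$N^\flat$ has the same states, the same valuation and, for $i\in\Ag$, the same
relations $\sim_i$. Its actions are given by
\[
 \Act_i=\{f:W\to W \mid f(v)\sim_{i'}v\text{ for all }v\in W\},
 \qquad R_f=\{(v,f(v))\mid v\in W\}.
\]
\end{definition}

Note that every $f\in\Act_i$ is executable on every $i$-class.

\begin{lemma}[Completeness]\label{lem:complete}
For every \ELKh\ formula $\phi$ and every $s\in W$, we have $N^\flat,s\vDash\phi$
iff $N,s\vDash\phi^*$. In particular, if $\phi^*$ is satisfiable then so is
$\phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. All cases except $\phi=\Kh_i\psi$ are immediate. In
that case, let
\[
 G=\{v\in W\mid N^\flat,[v]^i\vDash\psi\}.
\]
By the induction hypothesis, $G$ is the set of states of $N$ satisfying
$K_i\psi^*$. So we have to show that
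\[
 N^\flat,s\vDash\Kh_i\psi \iff
 \text{for every $u\in[s]^i$ there is $v\in G$ with $v\sim_{i'}u$.}
\]

From left to right, let $u\in[s]^i$ and $T=\{[v]^i\mid v\sim_{i'}u\}$. If
$v\sim_{i'}u$ and $f\in\Act_i$, then $[v]^i\rel{f}[f(v)]^i$ and
$f(v)\sim_{i'}u$. Thus $T$ is an $i$-trap, and it contains $[u]^i=[s]^i$. By
Proposition~\ref{prop:trap}, some $v\sim_{i'}u$ belongs to $G$.

From right to left, choose for each $u\in[s]^i$ a state $f(u)\in G$ with
$f(u)\sim_{i'}u$, and let $f$ be the identity outside $[s]^i$. Then $f\in\Act_i$.
Every $i$-trap containing $[s]^i$ contains an $f$-successor of $[s]^i$, that is, a
class $[f(u)]^i$ with $u\in[s]^i$. Since $f(u)\in G$, the formula $\psi$ holds
throughout that class. By Proposition~\ref{prop:trap},
$N^\flat,s\vDash\Kh_i\psi$.
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} together give the reduction.

\begin{theorem}\label{thm:reduction}
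An \ELKh\ formula $\phi$ is satisfiable iff the epistemic formula $\phi^*$ is
satisfiable.
\end{theorem}

\subsection{Complexity}

It remains to apply the classical result on the logic $\mathrm{S5}_m$.

\begin{theorem}[Halpern and Moses \cite{HM}]\label{thm:HM}
For each finite $m\geq 2$, satisfiability of epistemic formulas over $m$ agents in
epistemic models is \pspace-complete.
\end{theorem}

\begin{theorem}[Li \cite{Li23}]\label{thm:main}
For any finite or countable set $\Ag$ of at least two agents, satisfiability of
\ELKh\ formulas is \pspace-complete.
\end{theorem}

\begin{proof}
The epistemic formulas over two agents are \ELKh\ formulas, so hardness follows
from Theorem~\ref{thm:HM}.

For membership, $\phi^*$ is computable in polynomial time, and its length is
linear in that of $\phi$. By Theorem~\ref{thm:reduction}, it suffices to decide
whether $\phi^*$ is satisfiable. If $\Ag$ is finite, this can be done in
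polynomial space by Theorem~\ref{thm:HM} with $m=2|\Ag|$. If $\Ag$ is infinite, we
use the fact that the epistemic upper bound is uniform in the number of agents
(Proposition~\ref{prop:S5} in the appendix).
\end{proof}

\section{Conclusion}

This paper reduced satisfiability in the multi-agent logic of strategically
\emph{knowing how} to satisfiability in epistemic logic with one extra agent for
each original agent, and so reproved Li's \pspace-completeness theorem. The
tableau system of \cite{Li23} is bypassed rather than verified. In its place, any
sound and complete tableau procedure for epistemic logic, applied to $\phi^*$, is
a sound and complete procedure for $\phi$.

Two further facts can be read off the proof. First, every satisfiable formula has
a model of the form $N^\flat$, in which all actions are deterministic and
executable everywhere. Second, the validity of $\Kh_i\Kh_i\phi\to\Kh_i\phi$ is now
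a consequence of the argument instead of a premise. Its translation is
\[
 K_i\hK_{i'}K_iK_i\hK_{i'}K_i\phi^*\to K_i\hK_{i'}K_i\phi^*,
\]
which is valid because $\sim_i$ is reflexive and $\sim_{i'}$ is transitive.

\appendix
\section{The upper bound for epistemic logic}

The following is a version of the standard argument of \cite{HM}. It is included
to cover infinitely many agents. It also makes the upper bound in
Theorem~\ref{thm:main} independent of any cited result.

\begin{proposition}\label{prop:S5}
Satisfiability of epistemic formulas over a finite or countable set of agents is
in \pspace.
\end{proposition}

\begin{proof}
Let $\Sigma$ be a finite subformula-closed set of epistemic formulas. A
\emph{$\Sigma$-type} is a set $\Gamma\subseteq\Sigma\setminus\{\bot\}$ such that,
for formulas in $\Sigma$: $\neg\psi\in\Gamma$ iff $\psi\notin\Gamma$;
$\psi\land\chi\in\Gamma$ iff $\psi,\chi\in\Gamma$; and $K_j\psi\in\Gamma$ only if
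$\psi\in\Gamma$. A \emph{$K_j$-formula} is one of the form $K_j\psi$. Let
$\Sigma_j$ consist of the $K_j$-formulas in $\Sigma$ and their subformulas. For a
$\Sigma$-type $\Gamma$, and $k$ an agent or a dummy symbol $\circ$, define
recursively:
\begin{quote}
$\Test(\Sigma,\Gamma,k)$ succeeds iff, for every $K_j\psi\in\Sigma\setminus\Gamma$
with $j\neq k$, there is a $\Sigma_j$-type $\Delta$ such that $\psi\notin\Delta$,
the sets $\Gamma$ and $\Delta$ contain the same $K_j$-formulas, and
$\Test(\Sigma_j,\Delta,j)$ succeeds.
\end{quote}
A longest member of a non-empty $\Sigma_k$ is a $K_k$-formula, and so does not
belong to $(\Sigma_k)_j$ when $j\neq k$. Hence the first argument strictly shrinks
at every recursive step after the first, and at most $|\Sigma|+1$ calls are
nested. Trying formulas and types one at a time, the test runs in polynomial
space. Now let $\Sigma$ be the set of subformulas of $\phi$. We show that $\phi$
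is satisfiable iff $\Test(\Sigma,\Gamma,\circ)$ succeeds for some $\Sigma$-type
$\Gamma$ containing $\phi$.

From left to right, any call succeeds if its type is the set of those formulas of
its first argument that are true at some given state $s$ of a model. This follows
by induction on the recursion: if $K_j\psi$ is false at $s$, choose $t\sim_j s$ at
which $\psi$ is false, and let $\Delta$ be the set of members of $\Sigma_j$ true
at $t$.

From right to left, form a tree of successful calls by keeping one child for each
formula $K_j\psi$ that a call treats, and label the edge to that child by $j$.
Write $\Sigma^x,\Gamma^x$ for the first two arguments at a node $x$. Take the
nodes as states, put $V(x)=\Gamma^x\cap\BP$, and let $\sim_j$ be the equivalence
relation generated by the $j$-edges. Consecutive edges on a branch have different
labels. So each $j$-class consists of a node $y$ not entered by a $j$-edge,
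together with the $j$-children of $y$. Within this class, all the sets $\Sigma^z$
contain the same $K_j$-formulas, and so do all the sets $\Gamma^z$.

By induction on $\theta$, a formula $\theta\in\Sigma^x$ is true at $x$ iff
$\theta\in\Gamma^x$. The atomic and Boolean cases are immediate. Let
$\theta=K_j\psi$, so that $\psi\in\Sigma^z$ for all $z\sim_j x$. If
$\theta\in\Gamma^x$, then $\theta$, and hence $\psi$, belongs to $\Gamma^z$ for
all $z\sim_j x$, so $\theta$ is true at $x$. If $\theta\notin\Gamma^x$, then the
top node $y$ of the $j$-class of $x$ has a $j$-child $z$ with
$\psi\notin\Gamma^z$, so $\theta$ is false at $x$. In particular, $\phi$ is true
at the root.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Areces26}
C.~Areces, P.~Barcel\'o, V.~Cassano, P.~F.~Castro, S.~Demri and R.~Fervari (2026):
\emph{Satisfiability for knowing how over linear plans is NP-complete}.
arXiv:2605.19819.

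\bibitem{Birkhoff}
G.~Birkhoff (1967): \emph{Lattice Theory}, third edition. American Mathematical
Society.

\bibitem{BHT}
J.~Broersen, A.~Herzig and N.~Troquard (2007): \emph{A normal simulation of
coalition logic and an epistemic extension}. In: Proceedings of TARK 2007.

\bibitem{FHLW}
R.~Fervari, A.~Herzig, Y.~Li and Y.~Wang (2017): \emph{Strategically knowing how}.
In: Proceedings of IJCAI 2017. arXiv:1705.05254.

\bibitem{GH}
O.~Gasquet and A.~Herzig (1996): \emph{From classical to normal modal logics}. In
H.~Wansing, editor: Proof Theory of Modal Logic, Kluwer.

\bibitem{HM}
J.~Y.~Halpern and Y.~Moses (1992): \emph{A guide to completeness and complexity
for modal logics of knowledge and belief}. Artificial Intelligence 54,
pp.~319--379.

\bibitem{Hintikka}
J.~Hintikka (1962): \emph{Knowledge and Belief}. Cornell University Press.

\bibitem{KW}
M.~Kracht and F.~Wolter (1999): \emph{Normal monomodal logics can simulate all
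others}. Journal of Symbolic Logic 64, pp.~99--138.

\bibitem{Li23}
Y.~Li (2023): \emph{Tableaux for the logic of strategically knowing how}. In:
Proceedings of TARK 2023. arXiv:2307.05066.

\bibitem{NT}
P.~Naumov and J.~Tao (2017): \emph{Together we know how to achieve: an epistemic
logic of know-how}. arXiv:1705.09349.

\bibitem{Wang15}
Y.~Wang (2015): \emph{A logic of knowing how}. In: Proceedings of LORI 2015,
pp.~392--405. arXiv:1505.06651.

\bibitem{WangSurvey}
Y.~Wang (2016): \emph{Beyond knowing that: a new generation of epistemic logics}.
arXiv:1605.01995.

\bibitem{WdH}
Z.~Wang and R.~de~Haan (2026): \emph{The model checking problem for distributed
knowing how is $\Delta^p_2$-complete}. arXiv:2606.26709.

\bibitem{Wright}
G.~H.~von~Wright (1951): \emph{An Essay in Modal Logic}. North-Holland.

\bibitem{Zielonka}
W.~Zielonka (1998): \emph{Infinite games on finitely coloured graphs with
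applications to automata on infinite trees}. Theoretical Computer Science 200,
pp.~135--183.

\end{thebibliography}
\end{document}
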